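# Accelerated Rounds with $\widetilde O(n+d_{\rm eff})$ Gradient Uploads in Smooth Strongly Convex Federated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated methods with compressed communication, starting with ADIANA of Li et al. (2020), pay for the product of the compression factor $\omega$ and the square root of the condition number $\kappa$. With $n$ devices, the best known rate is $\widetilde O(\omega+\sqrt\kappa+\omega\sqrt{\kappa/n})$ iterations. We show that this product is a high-dimensional effect, provided devices may decide from their gradients when to transmit.

For convex local losses with a smooth average and a strongly convex composite objective, we propose ALENA, which needs
$$\widetilde O\Big(\omega+\sqrt\kappa+\frac{\omega}{n}\,d_*\Big)$$
iterations. Each iteration has $O(\log\omega)$ communication rounds and, on average, $O(n/\omega)$ uploaded gradients. The quantity $d_*$ is at most the dimension plus one. It is $O(\sqrt{n\kappa})$ when every local loss is as smooth as the average, and $O(n+d_{\rm eff})$ when the Hessian has a uniform upper bound of effective dimension $d_{\rm eff}$.

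Hence $\widetilde O(\sqrt\kappa)$ rounds and $\widetilde O(n+d_{\rm eff})$ expected uploads are attainable simultaneously. If $n\ge d_{\rm eff}$, the average device sends polylogarithmically many gradients in the whole run. Our upload bound $\widetilde O(n+d_*)$ is worst-case optimal, up to logarithms, among span methods. Only uplink communication is compressed, and the server is assumed to solve explicit convex subproblems exactly.

## 1 Introduction

In federated learning, $n$ devices and a server cooperate to solve
$$\min_{x\in\mathbb R^d}\Big\{P(x):=f(x)+\psi(x)\Big\},\qquad f:=\frac1n\sum_{i=1}^n f_i. \tag{1}$$
Device $i$ holds the loss $f_i$, and the server holds the regularizer $\psi$. Two resources are scarce: communication rounds, and data sent by the devices. Accelerated gradient descent (AGD; Nesterov, 2004) uses $\widetilde O(\sqrt\kappa)$ rounds but uploads $\widetilde O(n\sqrt\kappa)$ gradients.

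### 1.1 Acceleration with compression

Li et al. (2020) showed that some of these uploads can be saved without increasing the order of the number of rounds. Their method ADIANA uses unbiased compressors with variance parameter $\omega$, which shorten messages by a factor of about $\omega$. It keeps the rate of AGD when $\omega\lesssim\min\{\sqrt\kappa,n^{1/3}\}$, and in this range compression is called *free*. Li and Richtárik (2021) treated the convex case.

He et al. (2023) enlarged the free range to $\omega\lesssim\min\{\sqrt\kappa,\sqrt n\}$. They also proved a matching lower bound for span methods with worst-case independent compressors, in unrestricted dimension. The resulting total upload is $\widetilde O(n+\sqrt{n\kappa})$ vectors, which grows polynomially in $\kappa$.

Other works reduce uploads by using smoothness matrices (Safaryan et al., 2021), skipping small updates (Chen et al., 2018), or sampling devices by the norms of their updates (Chen et al., 2022). Their worst-case bounds are also polynomial in the conditioning.

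### 1.2 Methods insensitive to conditioning

For least squares, leverage score sampling reaches high accuracy with the equivalent of $\widetilde O(n+d)$ vectors (Ghadiri et al., 2024; see also Vempala et al., 2020). This relies on the Hessian being constant. For general convex losses, Ghadiri et al. (2024) obtain $\widetilde O(nd)$ vectors. That is also the cost of a cutting-plane method, which takes $\widetilde O(d)$ rounds.

*For general smooth convex losses, can one keep the rounds of AGD and make the total upload depend only logarithmically on $\kappa$?*

**Standing assumptions.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and the average $f$ is $L$-smooth. The function $\psi$ is proper, closed and convex. The objective $P$ is $\mu$-strongly convex with minimizer $x^*$, and $\kappa:=L/\mu\ge1$. Write $P^*:=P(x^*)$ and
$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,$$
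and define $D_i$ from $f_i$ in the same way.

We are given $L$, $\mu$, a point $x^{\rm in}\in\operatorname{dom}\psi$, and a positive number
$$\Delta\ge P(x^{\rm in})-P^*+D(x^*,x^{\rm in}).$$
Any bound on the initial gap, multiplied by $1+\kappa$, will do. For $\epsilon\in(0,\frac12]$, an *$\epsilon$-solution* is a random point $y$ with $\mathbb E[P(y)-P^*]\le\epsilon\Delta$. The notation $\widetilde O$ hides powers of
$$\lambda:=\log(10^4n\kappa/\epsilon).$$
An *upload* is one affine function, that is, one gradient and one scalar.

## 2 Contributions

**Table 1.** Rates up to logarithms when every $f_i$ is $L$-smooth. All methods send $O(n/\omega)$ vectors' worth of data per iteration. For ALENA this is an average over the run.

| Algorithm | Iterations | Free range of $\omega$ |
|---|---|---|
| ADIANA (Li et al., 2020) | $\omega+\sqrt\kappa+\sqrt{\big(\frac\omega n+\sqrt{\frac\omega n}\big)\omega\kappa}$ | $\min\{\sqrt\kappa,n^{1/3}\}$ |
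| ADIANA (He et al., 2023) | $\omega+\sqrt\kappa+\frac\omega n\sqrt{n\kappa}$ | $\min\{\sqrt\kappa,\sqrt n\}$ |
| **ALENA (this paper)** | $\omega+\sqrt\kappa+\frac\omega n\min\{\sqrt{n\kappa},d_{\rm eff}\}$ | $\min\big\{\sqrt\kappa,\ \sqrt n+\frac{n\sqrt\kappa}{d_{\rm eff}}\big\}$ |

### 2.1 Removing the product of compression and conditioning

We answer the question affirmatively (Theorem 1 and Corollary 1). If $n\ge d_{\rm eff}$, the rate is $\widetilde O(\omega+\sqrt\kappa)$ for every $\omega$. For example, when $n=d$ and $\kappa=d^2$, the total upload drops from $\widetilde O(d^{3/2})$ to $\widetilde O(d)$ vectors.

The losses need not be quadratic, similar to each other, or twice differentiable. The method takes a numerical upper bound on $d_*$ as input. It is given neither a Hessian bound nor the subspace that makes $d_*$ small. Theorem 2 gives matching lower bounds on the upload.

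### 2.2 A way to pay for sampling error without smoothness

Existing analyses bound the variance of a gradient estimator by a smoothness constant times a Bregman divergence. This step produces the term $\omega\sqrt{\kappa/n}$.

We instead perturb the server's model, so that a sampled message barely changes the *distribution* of the model's minimizer. The resulting error is a small multiple of the absolute value of the message. We cancel it by adding that absolute value to the model. At $x^*$, the added terms are bounded by Bregman divergences with no smoothness constant in front.

Several ingredients are borrowed:

- The three-point momentum comes from Katyusha (Allen-Zhu, 2017), and the random anchor from Kovalev et al. (2020). ADIANA uses both.
- Perturbed minimizers go back to Kalai and Vempala (2005). Their multiplicative stability is an idea from differential privacy (Chaudhuri et al., 2011), used in online learning by Abernethy et al. (2019).
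- Our probabilities resemble $\ell_1$ Lewis weights (Cohen and Peng, 2015; Woodruff and Yasuda, 2023). The doubling scheme follows Cohen et al. (2015), and counting samples by a determinant follows Cohen et al. (2016).

### 2.3 Scope

The compression factor is an average over devices and iterations, so an individual device may send more. We design the compressor ourselves and prove nothing about a prescribed one. The constants are large and unoptimized, and we report no experiments.

## 3 The Upload Dimension

**Definition 1.** For a subspace $U\subseteq\mathbb R^d$, let $\Pi$ be the orthogonal projector onto $U^\perp$. Let $L_U$ be the least constant such that
$$\Big(\frac1n\sum_{i=1}^n\|\Pi(\nabla f_i(x)-\nabla f_i(y))\|\Big)^2\le2L_U\,D(x,y)\qquad\text{for all }x,y. \tag{2}$$
The *upload dimension* of problem (1) is
$$d_*:=1+\inf_U\Big\{\dim U+\sqrt{nL_U/\mu}\Big\}.$$

Each direction in $U$ costs one unit, however large the curvature along it. The remaining directions are charged at the usual accelerated rate.

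### 3.1 Examples

The bounds on $L_U$ in Examples 2 and 3 are proved in Appendix A.3.

**Example 1 (Dimension).** Taking $U=\mathbb R^d$ gives $d_*\le d+1$.

**Example 2 (Smooth local losses).** If $D_i(x+s,x)\le\frac{L_i}2\|s\|^2$ for all $x$ and all $s\perp U$, then $L_U\le\frac1n\sum_iL_i$. So if every $f_i$ is $L$-smooth, then $d_*\le1+\sqrt{n\kappa}$. Since $D_i\le nD$, we always have
$$L_{\{0\}}\le nL,\qquad d_*\le1+n\sqrt\kappa. \tag{3}$$

**Example 3 (Effective dimension).** Suppose $D(x,y)\le\frac12(x-y)^\top M(x-y)$ for all $x,y$, where $M$ has eigenvalues $\nu_1\ge\dots\ge\nu_d\ge0$. Then $L_U\le2\pi\operatorname{tr}(\Pi M\Pi)$. Put
$$d_{\rm eff}:=\sum_j\min\{1,\nu_j/\mu\}\le d.$$
Taking $U$ to be spanned by the eigenvectors with $\nu_j\ge\mu$ gives
$$d_*\le1+d_{\rm eff}+\sqrt{2\pi n\,d_{\rm eff}}=O(n+d_{\rm eff}).$$
For logistic regression with the ridge term placed in $\psi$, one may take $M$ to be a quarter of the second-moment matrix of the pooled features.

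## 4 Compressing One Iteration

Let $K$ be the ball of radius $R:=\sqrt{2\Delta/\mu}$ around $x^{\rm in}$. It contains $x^*$. For an affine function $v$, write $\nabla v$ for its slope and $\|v\|_K:=\max_K|v|$. Write $\|a\|_A:=\sqrt{a^\top Aa}$. Fix
$$\omega=2^J\ge4,\qquad\sigma:=\frac1{30\sqrt\lambda},\qquad\rho>0.$$

### 4.1 The Collect procedure

Device $i$ holds an affine function $\zeta_i$ with slope $a_i$. We require $\zeta_i=0$ whenever $a_i=0$, and such devices stay silent. The server holds a matrix $H\succeq0$ that records earlier uploads.

> **Algorithm 1: Collect$(\zeta_1,\dots,\zeta_n;H)$**
>
> For $j=0,\dots,J$:
>
> 1. Let $s_i=\min\{1,\ \sigma^{-1}\|a_i\|_{(H+\rho^2I)^{-1}}\}$. Device $i$ fixes any $r_i$ with $s_i\le r_i\le\min\{1,2s_i\}$.
> 2. Independently, device $i$ uploads $\zeta_i$ with probability $2^{j-J}r_i$. The server records $v=\zeta_i/r_i$.
> 3. If $j<J$, these uploads are called *pilots*, and the server adds $\sigma^2\nabla v\nabla v^\top$ to $H$ for each of them. If $j=J$, they are called *final*.
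>
> Return the updated matrix $H'$ and the convex function
> $$g=\sum_{v\text{ final}}v+\frac18\sum_{v\text{ pilot or final}}|v|.$$

The first sum is an unbiased estimator of $\sum_i\zeta_i$. The pilots detect directions shared by many devices before all of those devices report them.

### 4.2 Guarantees

Let $\Lambda$ be a closed $\beta$-strongly convex function that is finite somewhere on $K$. To the pair $(\Lambda,H)$ we associate
$$Z(\xi):=\arg\min_{x\in K}\{\Lambda(x)+\langle\xi,x\rangle\},\qquad\bar z:=\mathbb E_\xi Z(\xi),\qquad V:=\mathbb E_\xi\min_{x\in K}\{\Lambda(x)+\langle\xi,x\rangle\}, \tag{4}$$
where $\xi\sim\mathcal N(0,H)$. Let $N$ be the number of uploads made by Algorithm 1.

The first lemma is the core of the paper. Up to two small errors, it gives the inequality one would have if every device had uploaded.

**Lemma 1.** *Let $\chi$ be closed and convex, with $\Lambda+\chi$ finite somewhere on $K$. Let $\Lambda'=\Lambda+\chi+g$, and let $Z',\bar z',V'$ be associated with $(\Lambda',H')$. Then, with $\xi'\sim\mathcal N(0,H')$,*
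$$\mathbb EV'-V\ge\mathbb E\Big[\Big(\chi+\sum_i\zeta_i\Big)(Z'(\xi'))+\frac\beta2\|\bar z'-\bar z\|^2\Big]-3e^{-\lambda}\sum_i\|\zeta_i\|_K-\frac{3\sigma^2\rho^2}{2\beta}\,\mathbb EN.$$

The second lemma charges the uploads to the growth of a determinant.

**Lemma 2.** *We have*
$$\mathbb EN\le\frac{2n}\omega+\frac{32}{\sigma^4}\,\mathbb E\log\frac{\det(H'+\rho^2I)}{\det(H+\rho^2I)}.$$

## 5 The Accelerated Method

### 5.1 The ALENA algorithm

ALENA stands for accelerated leverage-normalized aggregation. Given $\omega$ and any $\bar d\ge d_*$, set
$$p=\frac1\omega,\qquad\frac1\tau=\max\Big\{\sqrt\kappa,\ \omega,\ 10^6\lambda^3\frac{\omega\bar d}n\Big\},\qquad\beta=\frac{3\mu}\tau,\qquad T=\Big\lceil\frac{48}\tau\Big\rceil,\qquad B=4npT. \tag{5}$$
These choices give $\tau\le p\le\frac14$, $\ \beta\ge3L\tau$ and $48\le\tau T\le49$.

Messages may be rounded. Fix $0\le\delta\le\epsilon\Delta/(10^4\sqrt B)$. For $x\in K$, let $\ell_i^x$ be any affine function that is within $\delta$ of $f_i(x)+\langle\nabla f_i(x),\cdot-x\rangle$ on $K$. Its slope is then within $\delta/R$ of $\nabla f_i(x)$.

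> **Algorithm 2: ALENA**
>
> Set $y=\bar x=x^{\rm in}$. For $s=0,\dots,\lceil\log_2(1/\epsilon)\rceil-1$, run the following epoch.
>
> **Start.** Set $E=2^{-s}\Delta$ and $\rho^2=\mu E/(\sigma^2\tau^2B)$. Set $z^0=y^0=w^0=y$, $\ \bar x^0=\bar x$, $\ H^0=0$ and $\Lambda^0=\frac\beta2\|\cdot-y\|^2$. Every device stores and uploads the shift $h_i=\ell_i^{\bar x}$.
>
> **For** $k=0,\dots,T-1$:
>
> 1. The server broadcasts $x^k=\tau z^k+pw^k+(1-\tau-p)y^k$.
> 2. Device $i$ forms $\zeta_i=(\ell_i^{x^k}-h_i)/n$, and replaces it by $0$ if its slope is zero.
> 3. $(H^{k+1},g^k)=\text{Collect}(\zeta_1,\dots,\zeta_n;H^k)$.
> 4. $\Lambda^{k+1}=\Lambda^k+\psi+\frac1n\sum_ih_i+g^k$.
> 5. Let $z^{k+1}$ be the average of $\arg\min_K\{\Lambda^{k+1}+\langle\xi,\cdot\rangle\}$ over $4T$ fresh independent draws $\xi\sim\mathcal N(0,H^{k+1})$.
> 6. $y^{k+1}=x^k+\tau(z^{k+1}-z^k)$.
> 7. With probability $p$, set $(w^{k+1},\bar x^{k+1})=(y^k,x^k)$, and every device stores and uploads $h_i=\ell_i^{x^k}$. Otherwise keep $w$, $\bar x$ and the shifts unchanged.
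>
> **End.** Set $(y,\bar x)=(y^k,x^k)$ for a uniformly random $k\in\{0,\dots,T-1\}$.
>
> After the last epoch, output $y$.

All iterates lie in $K\cap\operatorname{dom}\psi$. A device evaluates its loss and gradient once per iteration. Step 5 takes the place of a proximal step and involves no communication. Its objective consists of a quadratic, a multiple of $\psi$, and absolute values of affine functions.

### 5.2 Convergence theory

**Theorem 1.** *Under the standing assumptions, let $\omega\ge4$ be a power of two and let $\bar d\ge d_*$. Then ALENA outputs an $\epsilon$-solution after*
$$\mathcal T=O\Big(\Big[\omega+\sqrt\kappa+\lambda^3\,\frac{\omega\bar d}n\Big]\log\frac1\epsilon\Big)$$
*iterations, each with $O(\log\omega)$ communication rounds. The expected total number of uploads is at most $6n\mathcal T/\omega$.*

By (3), we may assume $\bar d\le1+n\sqrt\kappa$. Take $\omega$ to be the least power of two that is at least $\max\{4,\ n\sqrt\kappa/(n+\lambda^3\bar d)\}$. Substituting in Theorem 1 gives the following.

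**Corollary 1.** *With this choice, ALENA finds an $\epsilon$-solution in $\widetilde O(\sqrt\kappa)$ rounds with*
$$O\Big((n+\lambda^3\bar d)\log\frac1\epsilon\Big)$$
*expected uploads. If $n\ge\lambda^3\bar d$, it takes $O(\sqrt\kappa\log\frac1\epsilon)$ iterations, and the average device makes $O(\log\frac1\epsilon)$ uploads in expectation.*

**Bits.** Suppose a bound $\|\nabla f_i\|\le G$ on $K$ is known, and normalize $f_i(x^{\rm in})=0$. Take the largest allowed $\delta$. Rounding the slope and the value at $x^{\rm in}$ to nets describes $\ell_i^x$ with $O(d\log(2+GR/\delta))$ bits. From $\ell_i^x$ the server recovers $\zeta_i$, and also $r_i$ if it is chosen by a public rule. Naming the sender and the round takes $O(\log(n\mathcal T))$ more bits. So Corollary 1 uses $\widetilde O(d(n+\bar d))$ expected uplink bits, up to a factor $\log(2+GR/\Delta)$.

**Downlink.** Devices need not know $H$. In each round the server can broadcast $m$ fresh vectors $u_l\sim\mathcal N(0,(H+\rho^2I)^{-1})$. Device $i$ then uses
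$$r_i=\min\Big\{1,\ \sigma^{-1}\Big(\frac2m\sum_l\langle u_l,a_i\rangle^2\Big)^{1/2}\Big\}.$$
Take $m=O(\log(n\mathcal T/\eta))$. By chi-squared concentration, all these choices are admissible with probability at least $1-\eta$. On that event, the run coincides with the valid run that replaces each inadmissible choice by $s_i$. Thus logarithmically many broadcast vectors per round suffice.

### 5.3 Proof sketch

Fix an epoch. Let $V^k$ be the value (4) for $(\Lambda^k,H^k)$, and let $N^k$ be the number of uploads in Step 3. Define
$$\begin{aligned}
\mathcal E(y,x)&:=P(y)-P^*+D(x^*,x)+D(y,x),\\
\mathcal Y^k&:=P(y^k)-P^*,\qquad\mathcal W^k:=P(w^k)-P^*,\\
\mathcal Z^k&:=\Lambda^k(x^*)-V^k\ \ge0,\\
\mathcal D^k&:=D(w^k,x^k)+D(w^k,\bar x^k).
\end{aligned}$$
Each epoch will halve a bound on $\mathbb E\,\mathcal E(y,\bar x)$. Within the epoch we use the Lyapunov function
$$\Psi^k:=\mathcal Z^k+\frac1\tau\big(\mathcal Y^k+\mathcal W^k+D(w^k,\bar x^k)\big)+\frac1{4p}D(x^*,\bar x^k).$$
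Lemma 1 yields the following one-step inequality.

**Lemma 3.** *For $0\le k<T$,*
$$\mathbb E\Psi^{k+1}\le\mathbb E\Big[\Psi^k-\frac12\mathcal E(y^k,x^k)-\frac p\tau\mathcal D^k+\frac{\mathcal Z^k+\mathcal Z^{k+1}}{4T}+\frac E{2\tau B}N^k\Big]+\frac E{100}.$$

So few uploads imply that the terms $\mathcal D^k$ are small. Conversely, small $\mathcal D^k$ imply a small determinant, and hence few uploads by Lemma 2.

**Lemma 4.** *For a subspace $U$, put*
$$S_U:=\frac\sigma\rho\bigg(2\Big(L_UT\sum_{k<T}\mathbb E\mathcal D^k\Big)^{1/2}+\frac{2T\delta}R\bigg).$$
*The matrix $H^{\rm end}$ at the end of the epoch satisfies*
$$\mathbb E\log\det(I+H^{\rm end}/\rho^2)\le2\dim U\cdot\log(1+S_{\{0\}})+S_U.$$

The square root in $S_U$ allows these two implications to be solved together. The appendix gives the full argument.

## 6 Lower Bounds

Let $\psi=0$ and $x^{\rm in}=0$. In a *span method*, each upload is the sender's linearization at a point in the span of the previously uploaded gradients. The output also lies in the span of the uploaded gradients. The choice of senders and points may depend arbitrarily on the whole instance. ALENA with $\delta=0$ is a span method, because projecting onto this span preserves $K$ and does not increase the objective in Step 5.

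**Theorem 2.**

*(i) For all integers $n,m\ge1$, there is a quadratic instance with $\kappa=4m^2$, $\ d=nm$ and $\sqrt{nL_{\{0\}}/\mu}\le2nm$, on which every span method needs at least $nm/4\ge(n+d_*)/12$ expected uploads to find an $\epsilon$-solution with $\epsilon\le1/(8m)$.*

*(ii) Let $\epsilon\le2^{-11}n^{-2}$. Consider any randomized protocol, with free downlink, that finds an $\epsilon$-solution whenever $f_i(x)=\frac12\|x-b_i\|^2$, $\|b_i\|\le1$ and $\Delta=1$. On some such instance, its uplink transcript has expected length at least $nd$ bits. Here the transcript is prefix-free and records who sent each message and when.*

Both arguments are standard. Part (i) uses copies of Nesterov's chain, as in Lan and Zhou (2018). Part (ii) is an uplink version of the argument of Alistarh and Korhonen (2021).

By (i), the worst-case order of neither term in $\dim U+\sqrt{nL_U/\mu}$ can be reduced for span methods. By (ii), the bit cost of ALENA is optimal up to logarithms among all protocols when $\bar d=O(n)$.

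# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 1

We show by induction that each epoch starts with $\mathbb E\,\mathcal E(y,\bar x)\le E$. For the first epoch this is the definition of $\Delta$. Assume it for the current epoch, and put
$$Q:=\max\Big\{1,\ \frac1B\sum_{k<T}\mathbb EN^k\Big\}.$$
This is finite because $N^k\le n(J+1)$.

**Progress in terms of $Q$.** We have $V^0=0$. Strong convexity of $P$ gives $\mathcal Z^0=\frac\beta2\|x^*-y\|^2\le3\mathcal Y^0/\tau$. Since $w^0=y^0$ and $p\ge\tau$, it follows that $\mathbb E\Psi^0\le5E/\tau$.

Let $\mathcal Z_{\max}:=\max_{k\le T}\mathbb E\mathcal Z^k$, which is finite (see the proof of Lemma 3). Sum Lemma 3 over $k<t$, and use $\Psi^t\ge\mathcal Z^t$ and $T\le49/\tau$. For every $t\le T$,
$$\mathbb E\mathcal Z^t+\sum_{k<t}\mathbb E\Big[\frac12\mathcal E(y^k,x^k)+\frac p\tau\mathcal D^k\Big]\le\frac{5E}\tau+\frac{QE}{2\tau}+\frac{49E}{100\tau}+\frac{\mathcal Z_{\max}}2\le\frac{6QE}\tau+\frac{\mathcal Z_{\max}}2.$$
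Maximizing over $t$ gives $\mathcal Z_{\max}\le12QE/\tau$. Taking $t=T$ then gives
$$\sum_{k<T}\mathbb E\,\mathcal E(y^k,x^k)\le\frac{24QE}\tau,\qquad\sum_{k<T}\mathbb E\mathcal D^k\le\frac{12QE}p. \tag{6}$$

**Uploads in terms of $Q$.** We have $\sigma/\rho=\sigma^2\tau\sqrt{B/(\mu E)}$, $\ \mu R^2\ge2E$ and $E\ge\epsilon\Delta$. With (5) and (6), these give
$$S_U\le2\sigma^2\tau T\sqrt{48QnL_U/\mu}+70\sigma^2\sqrt B\,\frac\delta E\le\sigma^2\Big(680\sqrt{QnL_U/\mu}+1\Big).$$
Since $\sigma^2\le1/900$, we get $S_U\le\sqrt Q\,(1+\sqrt{nL_U/\mu})$. By (3), we also get $S_{\{0\}}\le n\sqrt{Q\kappa}$, so
$$\log(1+S_{\{0\}})\le\lambda+\log\sqrt Q\le\lambda\sqrt Q.$$
Applying Lemma 4 and taking the infimum over $U$,
$$\mathbb E\log\det(I+H^{\rm end}/\rho^2)\le2\lambda d_*\sqrt Q.$$
Now sum Lemma 2 over the epoch. The determinants telescope, so
$$\sum_{k<T}\mathbb EN^k\le2npT+64\cdot30^4\lambda^3d_*\sqrt Q\le\frac B2\big(1+\sqrt Q\big).$$
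The last step uses $B/2\ge96n/(\omega\tau)\ge96\cdot10^6\lambda^3\bar d$. If $Q>1$, this would give $Q\le(1+\sqrt Q)/2<Q$. Hence $Q=1$.

**Conclusion.** By (6), the pair selected at the end of the epoch satisfies
$$\mathbb E\,\mathcal E(y,\bar x)\le\frac{24E}{\tau T}\le\frac E2.$$
This completes the induction. After the last epoch, $\mathbb E[P(y)-P^*]\le\epsilon\Delta$.

The number of iterations is $\mathcal T=T\lceil\log_2(1/\epsilon)\rceil$, and each has $O(J)$ rounds. In expectation, an epoch uses $n$ initial uploads, $npT$ uploads in Step 7, and at most $B=4npT$ in Step 3. Since $pT\ge1$, the total per epoch is at most $6nT/\omega$. $\square$

### A.2 Proofs of Lemmas 1–4

Write $\phi(t):=t+\frac18|t|=\frac98t_+-\frac78t_-$. This function is convex, increasing and $\frac98$-Lipschitz. We first bound the effect of a single final upload.

**Lemma 5.** *Let $\Gamma$ be closed, $\beta$-strongly convex and finite somewhere on $K$. Let $v$ be affine with $\|\nabla v\|_{(H+\rho^2I)^{-1}}\le\sigma$. For $\xi\sim\mathcal N(0,H)$, let $Z_0$ minimize $\Gamma+\langle\xi,\cdot\rangle$ over $K$, and let $Z_1$ minimize $\Gamma+\langle\xi,\cdot\rangle+\phi\circ v$ over $K$. Then*
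$$\mathbb E\,\phi(v(Z_1))\ge\mathbb E\,v(Z_0)-2e^{-\lambda}\|v\|_K-\frac{3\sigma^2\rho^2}{2\beta}.$$

*Proof.* Put $\alpha=(H+\rho^2I)^{-1}\nabla v$. The hypothesis says that $\alpha^\top H\alpha+\rho^2\|\alpha\|^2\le\sigma^2$. Therefore
$$\nabla v=H\alpha+\rho^2\alpha,\qquad\|H^{1/2}\alpha\|\le\sigma,\qquad\|\rho^2\alpha\|\le\sigma\rho.$$
Let $Z_2(\xi):=Z_0(\xi+2H\alpha)$. We compare $Z_1$ with $Z_2$ pointwise, and $Z_2$ with $Z_0$ in distribution.

*Pointwise comparison.* Adding the strong convexity inequalities at the minimizers $Z_1$ and $Z_2$ gives
$$\beta\|Z_2-Z_1\|^2\le\phi(v(Z_2))-\phi(v(Z_1))-2\langle H\alpha,Z_2-Z_1\rangle.$$
Let $t=v(Z_2)-v(Z_1)$. If $t>0$, the right side is at most $\frac98t-2t+2\sigma\rho\|Z_2-Z_1\|$. Hence
$$\tfrac78t\le2\sigma\rho\|Z_2-Z_1\|-\beta\|Z_2-Z_1\|^2\le\sigma^2\rho^2/\beta.$$
If $t\le0$, then $\phi(v(Z_1))\ge\phi(v(Z_2))$. In both cases,
$$\phi(v(Z_1))\ge\phi(v(Z_2))-\frac{9\sigma^2\rho^2}{7\beta}. \tag{7}$$

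*Comparison in distribution.* Write $\xi=H^{1/2}\gamma$ with $\gamma$ standard Gaussian. Passing from $Z_0$ to $Z_2$ translates $\gamma$ by a vector of norm $s\le2\sigma=1/(15\sqrt\lambda)$.

Under either of the two Gaussian laws, its log-likelihood ratio against the other has distribution $\mathcal N(s^2/2,s^2)$. Since $\log\frac98-\frac{s^2}2\ge0.115$, the ratio exceeds $\frac98$ with probability at most $\exp(-0.115^2\cdot225\lambda/2)\le e^{-\lambda}$. Consequently,
$$\mathbb E\,v(Z_0)_+\le\tfrac98\,\mathbb E\,v(Z_2)_++e^{-\lambda}\|v\|_K,\qquad\mathbb E\,v(Z_2)_-\le\tfrac98\,\mathbb E\,v(Z_0)_-+e^{-\lambda}\|v\|_K.$$
As $\frac78\cdot\frac98\le1$, these give $\mathbb E\,\phi(v(Z_2))\ge\mathbb E\,v(Z_0)-2e^{-\lambda}\|v\|_K$. Combine this with (7). $\square$

**Proof of Lemma 1.** Given the uploads, draw $\xi\sim\mathcal N(0,H)$ and, for each pilot $v$, an independent $\gamma_v\sim\mathcal N(0,\sigma^2)$. Then
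$$\xi'=\xi+\sum_{v\text{ pilot}}\gamma_v\nabla v$$
has law $\mathcal N(0,H')$. Abbreviate $Z=Z(\xi)$ and $Z'=Z'(\xi')$. Strong convexity gives
$$\Lambda(Z')+\langle\xi,Z'\rangle\ge\Lambda(Z)+\langle\xi,Z\rangle+\frac\beta2\|Z'-Z\|^2.$$
Also, $\gamma_v\langle\nabla v,Z'\rangle$ and $\gamma_vv(Z')$ differ by $\gamma_vv(0)$, which has mean zero. Hence
$$\mathbb EV'-V\ge\mathbb E\Big[\frac\beta2\|Z'-Z\|^2+\chi(Z')+\sum_{v\text{ pilot}}\Big(\frac18|v(Z')|+\gamma_vv(Z')\Big)+\sum_{v\text{ final}}\phi(v(Z'))\Big]. \tag{8}$$
By Jensen's inequality, $\mathbb E\|Z'-Z\|^2\ge\mathbb E\|\bar z'-\bar z\|^2$.

*Pilots.* Each pilot term is at least $-(|\gamma_v|-\frac18)_+\|v\|_K$, and
$$\mathbb E\big(|\gamma_v|-\tfrac18\big)_+\le\sigma e^{-1/(128\sigma^2)}\le e^{-\lambda}.$$
For any seminorm $[\,\cdot\,]$ on affine functions, the sampling rule gives
$$\mathbb E\sum_{v\text{ from round }j}[v]=2^{j-J}\sum_i[\zeta_i]. \tag{9}$$
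Since $\sum_{j<J}2^{j-J}<1$, the pilots contribute at least $-e^{-\lambda}\sum_i\|\zeta_i\|_K$ to (8).

*Final uploads.* Fix $i$ with $a_i\ne0$. Condition on the pilot rounds, on the final probabilities, and on the final coins of the other devices. This fixes $H'$, and $\xi'$ is independent of the final coin of device $i$.

Let $v=\zeta_i/r_i$. Let $Z_1$ be the value of $Z'$ if device $i$ uploads, and $Z_0$ its value otherwise. Device $i$ contributes $r_i\,\mathbb E\phi(v(Z_1))$ to (8), whereas
$$\mathbb E\zeta_i(Z')=r_i\big(r_i\,\mathbb Ev(Z_1)+(1-r_i)\,\mathbb Ev(Z_0)\big).$$
We always have $\mathbb E\phi(v(Z_1))\ge\mathbb Ev(Z_1)$, which settles the case $r_i=1$. If $r_i<1$, then $\|\nabla v\|_{(H'+\rho^2I)^{-1}}\le\sigma$, so Lemma 5 applies as well. Averaging the two bounds with weights $r_i$ and $1-r_i$ gives
$$r_i\,\mathbb E\phi(v(Z_1))\ge\mathbb E\zeta_i(Z')-2e^{-\lambda}\|\zeta_i\|_K-r_i\frac{3\sigma^2\rho^2}{2\beta}.$$
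Remove the conditioning, sum over $i$, and use $\mathbb E\sum_ir_i\le\mathbb EN$. $\square$

**Proof of Lemma 2.** Let $G_j$ be the value of $H+\rho^2I$ at the start of round $j$. Let $r_{ij}$ be the value of $r_i$ in that round, and put $\pi_{ij}=2^{j-J}r_{ij}$ and $n_j=\mathbb E\sum_i\pi_{ij}$. Then $\mathbb EN=\sum_{j\le J}n_j$ and $n_0\le n/\omega$.

Fix $j<J$ and condition on everything before the coins $b_i\in\{0,1\}$ of round $j$. For devices with $a_i\ne0$, put $q_i=\sigma a_i/r_{ij}$. Then $G_{j+1}=G_j+\sum_ib_iq_iq_i^\top$. Define
$$t_i:=q_i^\top\big(G_{j+1}-b_iq_iq_i^\top\big)^{-1}q_i,$$
which is independent of $b_i$.

The number $s_i$ of round $j+1$ is at most $r_{ij}$, because $G_{j+1}\succeq G_j$. It is also at most $r_{ij}\sigma^{-2}\sqrt{t_i}$. Therefore
$$\pi_{i,j+1}\le4\pi_{ij}u_i,\qquad u_i:=\min\{1,\sigma^{-2}\sqrt{t_i}\}.$$
Using $u_i\le\frac18+2u_i^2$ and $u_i^2\le2\sigma^{-4}t_i/(1+t_i)$, we get
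$$\pi_{i,j+1}\le\frac{\pi_{ij}}2+\frac{16}{\sigma^4}\,\pi_{ij}\frac{t_i}{1+t_i}.$$
By independence and the Sherman–Morrison formula,
$$\mathbb E\sum_i\pi_{ij}\frac{t_i}{1+t_i}=\mathbb E\sum_ib_i\,q_i^\top G_{j+1}^{-1}q_i=\mathbb E\operatorname{tr}\big(I-G_{j+1}^{-1}G_j\big)\le\mathbb E\log\frac{\det G_{j+1}}{\det G_j}.$$
The last step applies $1-t\le-\log t$ to each eigenvalue. Summing over $j<J$,
$$\mathbb EN-n_0\le\frac12\mathbb EN+\frac{16}{\sigma^4}\,\mathbb E\log\frac{\det G_J}{\det G_0}.$$
Rearranging proves the lemma. $\square$

**Proof of Lemma 3.** Let $\ell$ be the exact linearization of $f$ at $x^k$, and let $h=\frac1n\sum_ih_i$.

*Size of the messages.* Before the replacement in Step 2, we have for $x\in K$
$$\Big|\zeta_i(x)-\frac1n\big(D_i(x,\bar x^k)-D_i(x,x^k)\big)\Big|\le\frac{2\delta}n.$$
If $\zeta_i$ is constant, evaluating at $x^k$ and at $\bar x^k$ shows that $|\zeta_i|\le2\delta/n$. Also, $0\le D_i/n\le D\le2LR^2=4\kappa\Delta$ on $K\times K$. So after the replacement,
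$$\Big\|h+\sum_i\zeta_i-\ell\Big\|_K\le3\delta,\qquad\sum_i\|\zeta_i\|_K\le5n\kappa\Delta, \tag{10}$$
$$\sum_i|\zeta_i(x^*)|\le D(x^*,x^k)+D(x^*,\bar x^k)+2\delta. \tag{11}$$
The function $\psi$ is bounded below on $K$. Together with (9) and (10), this shows that every $\mathbb E\mathcal Z^k$ is finite.

*The model at $x^*$.* We have $(\ell+\psi)(x^*)=P^*-D(x^*,x^k)$ and $\sum_{j\le J}2^{j-J}<2$. So (9)–(11) give
$$\mathbb E\big[(\Lambda^{k+1}-\Lambda^k)(x^*)\big]\le P^*+\mathbb E\Big[-\frac34D(x^*,x^k)+\frac14D(x^*,\bar x^k)\Big]+4\delta. \tag{12}$$

*The minimum of the model.* Let $Z^k$ and $\bar z^k$ be associated with $(\Lambda^k,H^k)$ by (4). Strong convexity gives $\frac\beta2\mathbb E_\xi\|Z^k(\xi)-x^*\|^2\le\mathcal Z^k$. For $k\ge1$, the point $z^k$ averages $4T$ independent copies of $Z^k(\xi)$, and $z^0=\bar z^0$. Hence
$$\frac\beta2\mathbb E\|z^k-\bar z^k\|^2\le\frac{\mathbb E\mathcal Z^k}{4T}.$$
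Since $\beta\ge3L\tau$, it follows that
$$\frac{L\tau}2\mathbb E\|z^{k+1}-z^k\|^2\le\mathbb E\Big[\frac\beta2\|\bar z^{k+1}-\bar z^k\|^2+\frac{\mathcal Z^k+\mathcal Z^{k+1}}{4T}\Big].$$
By convexity, $\mathbb E(\ell+\psi)(z^{k+1})\le\mathbb E(\ell+\psi)(Z^{k+1}(\xi'))$. Moreover, $3\sigma^2\rho^2/(2\beta)=E/(2\tau B)$. Apply Lemma 1 conditionally on the past, with $\chi=\psi+h$, and use (10):
$$\begin{aligned}
\mathbb E[V^{k+1}-V^k]\ge{}&\mathbb E\Big[(\ell+\psi)(z^{k+1})+\frac{L\tau}2\|z^{k+1}-z^k\|^2-\frac{\mathcal Z^k+\mathcal Z^{k+1}}{4T}-\frac E{2\tau B}N^k\Big]\\
&-3\delta-15n\kappa\Delta e^{-\lambda}.
\end{aligned} \tag{13}$$

*The momentum step.* We have $y^{k+1}=\tau z^{k+1}+pw^k+(1-\tau-p)y^k$. Smoothness of $f$ and convexity of $\psi$ give
$$\begin{aligned}
P(y^{k+1})\le{}&\tau(\ell+\psi)(z^{k+1})+\frac{L\tau^2}2\|z^{k+1}-z^k\|^2\\
&+p\big(P(w^k)-D(w^k,x^k)\big)+(1-\tau-p)\big(P(y^k)-D(y^k,x^k)\big).
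\end{aligned} \tag{14}$$
The additive errors in (12) and (13) total $7\delta+15n\kappa\Delta e^{-\lambda}\le22\cdot10^{-4}\epsilon\Delta\le E/100$. By (12)–(14), the expected increment of $\mathcal Z^k+\mathcal Y^k/\tau$ is therefore at most the expectation of
$$\begin{aligned}
&-\mathcal Y^k+\frac p\tau\big(\mathcal W^k-\mathcal Y^k-D(w^k,x^k)\big)-\frac{1-\tau-p}\tau D(y^k,x^k)\\
&-\frac34D(x^*,x^k)+\frac14D(x^*,\bar x^k)+\frac{\mathcal Z^k+\mathcal Z^{k+1}}{4T}+\frac E{2\tau B}N^k+\frac E{100}.
\end{aligned}$$

*The anchor.* By Step 7, the expected increment of the other terms of $\Psi^k$ equals the expectation of
$$\frac p\tau\big(\mathcal Y^k-\mathcal W^k+D(y^k,x^k)-D(w^k,\bar x^k)\big)+\frac14\big(D(x^*,x^k)-D(x^*,\bar x^k)\big).$$
Add the last two displays. Since $\tau\le p\le\frac14$, we have $(1-\tau-2p)/\tau\ge1$, and the lemma follows. $\square$

**Proof of Lemma 4.** We have $H^{\rm end}/\rho^2=\sum_qqq^\top$, where $q=\sigma\nabla v/\rho$ ranges over the pilots of the epoch.

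In iteration $k$, compare both $\nabla f_i(x^k)$ and $\nabla f_i(\bar x^k)$ with $\nabla f_i(w^k)$. By (2),
$$\sum_i\|\Pi a_i\|\le\sqrt{2L_UD(w^k,x^k)}+\sqrt{2L_UD(w^k,\bar x^k)}+\frac{2\delta}R\le2\sqrt{L_U\mathcal D^k}+\frac{2\delta}R.$$
By (9) and the Cauchy–Schwarz inequality, $\mathbb E\sum_q\|\Pi q\|\le S_U$. In particular, $\mathbb E\sum_q\|q\|\le S_{\{0\}}$.

By Fischer's inequality, the determinant of the positive definite matrix $I+\sum_qqq^\top$ is at most the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. The eigenvalues of the first block are at most $(1+\sum_q\|q\|)^2$. In the second block, adding $q$ multiplies the determinant by at most $1+\|\Pi q\|^2\le e^{\|\Pi q\|}$. Thus
$$\log\det\Big(I+\sum_qqq^\top\Big)\le2\dim U\cdot\log\Big(1+\sum_q\|q\|\Big)+\sum_q\|\Pi q\|.$$
Take expectations and apply Jensen's inequality. $\square$

### A.3 Proofs for Examples 2 and 3

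Fix $x,y$ and put $g_i=\nabla f_i(y)-\nabla f_i(x)$. For every $s$,
$$0\le D_i(x+s,y)=D_i(x,y)+D_i(x+s,x)-\langle g_i,s\rangle.$$
Since Bregman divergences are nonnegative,
$$\langle g_i,s\rangle_+\le D_i(x,y)+D_i(x+s,x). \tag{15}$$

For Example 2, take $s=t\Pi g_i$ and optimize over $t>0$. This gives $\|\Pi g_i\|^2\le2L_iD_i(x,y)$. The Cauchy–Schwarz inequality then gives (2) with the constant $\frac1n\sum_iL_i$.

For Example 3, take $s=t\Pi\gamma$ with $\gamma$ standard Gaussian, and average (15) over $\gamma$ and $i$:
$$\frac t{\sqrt{2\pi}}\cdot\frac1n\sum_i\|\Pi g_i\|\le D(x,y)+\frac{t^2}2\operatorname{tr}(\Pi M\Pi).$$
Optimizing over $t>0$ gives (2) with the constant $2\pi\operatorname{tr}(\Pi M\Pi)$. $\square$

### A.4 Proof of Theorem 2

(i) Write $x=(x_1,\dots,x_n)$ with $x_i\in\mathbb R^m$. Let $f_i(x)=nF(x_i)$, where
$$F(s)=\frac12(1-s_1)^2+\frac12\sum_{j<m}(s_j-s_{j+1})^2.$$
The Cauchy–Schwarz inequality gives $m^{-2}I\preceq\nabla^2F\preceq4I$. So we may take $\mu=m^{-2}$ and $L=4$, and (3) gives $L_{\{0\}}\le4n$. The minimum value is $0$, and $\Delta=n$ is valid.

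By induction, after $t$ uploads by device $i$, block $i$ of every vector in the span is supported on its first $t$ coordinates. If there are at most $nm/2$ uploads in total, then at least $n/2$ blocks of the output end in a zero. Each such block has $F\ge1/(2m)$, because its $m$ differences sum to one. The error is then at least $n/(4m)\ge2\epsilon\Delta$.

By Markov's inequality, this happens with probability at most $\frac12$. So the expected number of uploads is at least $nm/4$. Finally, $n+d_*\le n+nm+1\le3nm$.

(ii) Draw the $b_i$ independently and uniformly from a maximal $\frac18$-separated subset of the unit ball. By a volume argument, this set has at least $8^d$ points. Let $\hat x$ be the output and $\bar b=\frac1n\sum_ib_i$.

By Markov's inequality, $\|\hat x-\bar b\|<1/(16n)$ with probability at least $\frac34$. On this event, $b_i$ is determined by $\hat x$ and the other inputs $b_{-i}$. Let $\Theta$ be the transcript and $\Omega$ the randomness of the protocol. Fano's inequality gives
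$$I(b_i;\Theta\mid b_{-i},\Omega)\ge\tfrac34\cdot3d-1\ge d\quad\text{bits}.$$
For fixed $\Omega$, the inputs that produce a given transcript form a product set. So the $b_i$ remain independent given $(\Theta,\Omega)$, and
$$I(b_1,\dots,b_n;\Theta\mid\Omega)=\sum_iI(b_i;\Theta\mid b_{-i},\Omega)\ge nd.$$
The expected length of a prefix-free transcript is at least its conditional entropy given $\Omega$, and hence at least $nd$. $\square$
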